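\documentclass[a4paper]{llncs}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\rats}{\mathbb{Q}}
\newcommand{\reg}{\textup{\texttt{regular}}}
\newcommand{\gcc}{\textup{\texttt{gcc}}}
\newcommand{\alldiff}{\textup{\texttt{alldifferent}}}
\newcommand{\comb}{\textup{\texttt{soft\_regular\_gcc}}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\lin}{\mathrm{lin}}
\renewenvironment{proof}{\noindent{\bf Proof.}}{\mbox{}\hfill$\Box$\par\medskip}

\title{On Climate Agreements\\ (An Approximation Dichotomy for Combined Soft Regular and Cardinality Constraints)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We classify the conjunction of a soft global cardinality constraint on a sequence of values with a soft regular constraint on the types of these values. The violation of the latter may be measured by any fixed automaton in which every arc has a finite penalty for every letter, which includes the Hamming and edit distances to any regular language. Either polynomially many minimum-cost flows minimize this violation, and filter the conjunction, up to an additive constant, or an additive error linear in the number of variables is NP-hard to achieve. Which case holds is decidable. For the Hamming distance, hardness holds even on satisfiable instances.
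\end{abstract}

\section{Introduction}

Constraint Programming handles an over-constrained problem by attaching a cost variable to each constraint that may be violated \cite{prb01}. Van Hoeve, Pesant and Rousseau \cite{hpr} did this for the two main constraints of personnel rostering, the global cardinality constraint (\gcc) \cite{regin96} and the \reg\ constraint \cite{pesant04}. They added penalized arcs to the graph of each constraint and filtered with flows and shortest paths. Each constraint is then filtered separately. Two constraints that are cheap separately may be expensive together, so one would like to filter their conjunction.

Several combinations of sequencing and counting have been studied. R\'egin and Puget \cite{rp97} give a partial filtering algorithm for a \gcc\ with sliding windows. Menana and Demassey \cite{md09} add counters to an automaton and use Lagrangian relaxation, the exact problem being NP-hard. With one counter, a one-sided bound can be filtered in polynomial time and an equality is NP-hard \cite{bfpv}. A matrix with \reg\ on its rows and \gcc\ on its columns is NP-hard under strong restrictions \cite{hnw}. These results do not say, for a given rule and violation measure, whether joint filtering is possible. The closest classifications known to us concern different problems: local relations under a cardinality constraint \cite{bm10}, and satisfiability of programs over a fixed monoid \cite{bmmtt}.

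In this paper we answer the question, up to an additive constant, for every fixed automaton with finite penalties. The automaton reads the \emph{types} of the values, while the \gcc\ counts the values themselves, of which there may be any number. Call the automaton \emph{tame} if its measure is within a constant of the measure of an automaton whose strongly connected components are simple circuits. For a tame automaton, flows minimize the violation up to a constant. For every other automaton, an additive error of $\varepsilon n$ on $n$ variables is NP-hard to achieve, for some $\varepsilon>0$. Tameness is decidable, although the equivalence of general $(\min,+)$ automata is not \cite{krob}.

In rostering, the values are the duties that an employee may perform and their types are the shifts. Our results show that the choice of violation measure matters here. The edit distance is motivated in \cite{hpr} by a rule asking for stretches of length two. Under the Hamming distance, this rule and a soft \gcc\ can be made domain consistent together in polynomial time. Under the edit distance the rule falls on the hard side.

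We borrow two ideas. The decomposition of an automaton by components and periods, and the use of strings that exclude components, come from property testing \cite{akns,bfm}. Comparing $(\min,+)$ automata through their asymptotic rates is the approach of Colcombet and Daviaud \cite{cd13}. The main new step is Lemma~\ref{lem:lock}. If a nonlinear component is ever needed, it provides a context in which the automaton cannot avoid such a component.

Section~\ref{sec:back} recalls the soft \gcc\ and two hardness results. Section~\ref{sec:con} defines the combined constraint, states the dichotomy and gives the filtering algorithm. Section~\ref{sec:long} proves hardness and decidability. Section~\ref{sec:two} treats the Hamming and edit distances, and Section~\ref{sec:end} concludes.

\section{Background}\label{sec:back}

Let $X=\langle x_1,\dots,x_n\rangle$, $n\ge1$, be variables with finite domains $D_1,\dots,D_n$, and let $D_X=\bigcup_iD_i$. A constraint is \emph{domain consistent} if every value of each of its variables occurs in one of its solutions.

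A \gcc\ gives integer bounds $0\le l_d\le u_d$ for each $d\in D_X$. If an assignment uses $d$ exactly $n_d$ times, its \emph{overflow} is $\sum_d\max(0,n_d-u_d)$ and its \emph{underflow} is $\sum_d\max(0,l_d-n_d)$.

\begin{definition}[Violation of the \gcc\ \cite{hpr}]
The \emph{value-based} violation is the sum of the overflow and the underflow. The \emph{variable-based} violation, defined when $\sum_dl_d\le n\le\sum_du_d$, is their maximum.
\end{definition}

The \alldiff\ constraint is the case $l_d=0$, $u_d=1$. Both violations then equal the overflow. Our reductions start from two consequences of the PCP theorem.

\begin{theorem}[\cite{hastad,feige}]\label{thm:pcp}
For some $0<\gamma<1$ the following problems are NP-hard.
\begin{enumerate}
\item Given a graph with $m$ edges and an integer $k$, distinguish a maximum cut of at least $k$ edges from one of at most $k-\gamma m$ edges.
\item Given a formula with $m$ clauses of three literals, in which each variable occurs five times, distinguish whether it is satisfiable or every assignment falsifies at least $\gamma m$ clauses.
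\end{enumerate}
\end{theorem}

\section{Soft Regular Cardinality Constraint}\label{sec:con}

\subsection{Cost Definition}

Fix a finite alphabet $\Sigma$ of types. We allow any automaton in which each arc may be used with each letter at some price.

\begin{definition}[Penalty automaton]
A \emph{penalty automaton} $M=(Q,A,\omega,I,F)$ consists of a finite directed multigraph $(Q,A)$, sets $I,F\subseteq Q$, and penalties $\omega:A\times\Sigma\to\rats_{\ge0}$. The \emph{cost} of a walk with arcs $e_1,\dots,e_n$ on a string $w=w_1\cdots w_n$ is $\sum_i\omega(e_i,w_i)$. The \emph{measure} $f_M(w)$ is the least cost of such a walk from $I$ to $F$, or $\infty$ if there is none.
\end{definition}

\begin{example}\label{ex:measures}
Let a finite automaton, possibly nondeterministic, accept $L\neq\emptyset$. Take its transitions as arcs, with penalty $0$ for the label of the transition and $1$ for other letters. The measure is the Hamming distance to $L$.

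Alternatively, take an arc $(q,q')$ whenever $q'$ is reachable from $q$, including $q'=q$. Its penalty for $a$ is the least edit distance between $a$ and the label of a walk from $q$ to $q'$. On nonempty strings the measure is the edit distance to $L$. As in \cite{hpr}, the nearest string may have any length; see \cite{hfp} for the equal-length variant.

Sums of several measures are obtained by the product construction.
\end{example}

\begin{definition}[Soft regular cardinality constraint]
Let $\tau:D_X\to\Sigma$ give each value a type. The constraint $\comb[M](X,\tau,l,u,z_1,z_2)$ holds if the violation of the \gcc\ is at most $z_1$ and
\[f_M(\tau(x_1)\cdots\tau(x_n))\le z_2.\]
An assignment is \emph{admissible} if its \gcc\ violation is at most $\max D_{z_1}$. We write $\opt$ for the least measure of an admissible assignment.
\end{definition}

Only $M$ is fixed; all other data are input. Filtering \emph{with slack $c$} keeps every value of $X$ that occurs in an admissible assignment of measure at most $\max D_{z_2}$. It removes every value that occurs in none of measure at most $\max D_{z_2}+c$.

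\begin{definition}[Flat, tame]
A penalty automaton is \emph{flat} if every strongly connected component that contains an arc is a single circuit. The automaton $M$, or its measure, is \emph{tame} if there are a flat $M'$ and a constant $c$ such that $f_M(w)\le f_{M'}(w)+c$ and $f_{M'}(w)\le f_M(w)+c$ for all strings of length at least $c$.
\end{definition}

\begin{example}
Let $\#v$ count the occurrences of $v$ in a string of length $n$ over $\{a,b\}$. The measure $\min(\#a,\ \#b,\ n/2+\#aa)$ is tame, since its third term is never needed. Neither of the other terms alone dominates the third, so the components of an automaton have to be compared jointly.
\end{example}

\begin{theorem}[Dichotomy]\label{thm:main}
Let $M$ be a penalty automaton, and use either violation of the \gcc.
\begin{enumerate}
\item[(a)] If $M$ is tame, then for some constant $c$ one can, in polynomial time, filter $\comb[M]$ with slack $c$ and, if $\opt$ is finite, find an admissible assignment of measure at most $\opt+c$.
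\item[(b)] If $M$ is not tame, then for some $\varepsilon>0$ it is NP-hard, given an instance and a number $t$, to distinguish $\opt\le t$ from $\opt\ge t+\varepsilon n$. This holds even for a hard \alldiff\ and domains of size at most two.
\item[(c)] Given $M$, it is decidable whether $M$ is tame.
\end{enumerate}
\end{theorem}

\subsection{Graph Representation and Filtering}

\begin{theorem}\label{thm:flat}
For a fixed flat $M$, the constraint $\comb[M]$ can be made domain consistent, and an optimal assignment found, in polynomial time.
\end{theorem}
\begin{proof}
A walk in $M$ has fewer than $|Q|$ arcs outside the circuits. It is determined by its start, its length, and these arcs with their positions. We can therefore list the $O(n^{|Q|})$ walks $e_1,\dots,e_n$ from $I$ to $F$.

For each walk and given integers $a,b\ge0$, we adapt the network of \cite{regin96,hpr}. The arcs $(s,x_i)$ have demand and capacity $1$. For $d\in D_i$, the arc $(x_i,d)$ has capacity $1$ and cost $\omega(e_i,\tau(d))$. Each value $d$ has arcs to three vertices $t_1,t_2,t_3$, of capacities $l_d$, $u_d-l_d$ and $n$. These three vertices have arcs to the sink $t$. The only restrictions on the latter are a demand $\max(0,\sum_dl_d-b)$ on $(t_1,t)$ and a capacity $a$ on $(t_3,t)$.

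An integral flow gives an assignment of overflow at most $a$ and underflow at most $b$. Conversely, such an assignment gives a flow if the arcs to $t_1,t_2,t_3$ are filled in this order. The cost of the flow is the cost of the walk.

Put $k=\max D_{z_1}$. For the variable-based violation take $a=b=k$. For the value-based violation try all $a\le\min(n,k)$ with $b=k-a$. The cheapest flow found has cost $\opt$. To test a value, fix its variable to it and compare the new optimum with $\max D_{z_2}$.
\end{proof}

Theorem~\ref{thm:main}(a) follows. If $M'$ and $c$ witness tameness, an optimal assignment for $M'$ is within $2c$ of the optimum for $M$. Filtering for $M'$ against the bound $\max D_{z_2}+c$ gives slack $2c$. Instances with $n<c$ are solved by enumeration.

\section{Costs of Long Strings}\label{sec:long}

\subsection{Components and Routes}

Let $p\ge1$ be a common multiple of the periods of the strongly connected components of $M$ that contain an arc. We call the elements of $\Lambda=\Sigma^p$ \emph{blocks}, and for $w\in\Lambda^*$ we let $|w|$ count blocks. The \emph{block graph} has vertex set $Q$ and one arc for each walk of $p$ arcs in $M$. The penalty of this arc for a block is the cost of the walk. Let $\Omega\ge1$ be at least $p$ times the largest penalty of $M$.

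From now on, a \emph{component} is a strongly connected component of the block graph that contains an arc. By the choice of $p$, components are aperiodic. Hence there is a $K$ such that any two vertices of a component are joined in it by walks of every length at least $K$.

We treat each residue $r\in\{0,\dots,p-1\}$ of the string length separately. Fix a letter $o$ and put $f(w)=f_M(wo^r)$ for $w\in\Lambda^*$. Replacing $o^r$ by another suffix of $r$ letters changes the measure by at most $\Omega$. A vertex is \emph{terminal} if a walk of $r$ arcs of $M$ leads from it to $F$.

\begin{definition}[Route]
A \emph{route} is a nonempty sequence of distinct components that are visited in this order, possibly along with others, by a walk of the block graph from $I$ to a terminal vertex.
\end{definition}

Nonempty subsequences of routes are routes. If there is no route, then $f(w)=\infty$ for $|w|\ge|Q|$, and we ignore this residue. Let $g_C(w)$ be the least cost on $w$ of a walk inside the component $C$, with arbitrary ends. Adding a block at either end of $w$ increases $g_C(w)$ by an amount between $0$ and $\Omega$. Define
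\[g(w)=\min\sum_{j=1}^m g_{C_j}(w_j),\]
the minimum being over all routes $(C_1,\dots,C_m)$ and factorizations $w=w_1\cdots w_m$ with $w_j\in\Lambda^*$.

\begin{lemma}\label{lem:glue}
There is a constant $c$ such that, for all components $C$ and $u,v\in\Lambda^*$,
\[g_C(u)+g_C(v)\le g_C(uv)\le g_C(u)+g_C(v)+c,\]
and such that $|f(w)-g(w)|\le c$ whenever $|w|\ge c$.
\end{lemma}
\begin{proof}
The first inequality follows by cutting a walk. For the second, take optimal walks for $u$ and $v$. If $|u|\ge K$, replace the last $K$ arcs of the first so that it meets the second. Otherwise extend the second backwards. The extra cost is at most $K\Omega$.

An optimal walk for $f(w)$, with $|w|\ge|Q|$, follows a route and has fewer than $|Q|$ arcs outside components. Attaching their blocks to neighbouring pieces gives $g(w)\le f(w)+|Q|\Omega$.

Conversely, take an optimal factorization for $g(w)$, with cuts $0=b_0\le\dots\le b_m=|w|$. Put $T=K+|Q|$ and suppose $|w|\ge2T|Q|$. Move each $b_j$ to $2Tj+\min(b_j,|w|-2Tm)$. Each cut moves by at most $2Tm$, so the cost grows by a bounded amount. Every piece now has at least $2T$ blocks.

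Choose paths of fewer than $|Q|$ arcs from $I$ to $C_1$, from each $C_j$ to $C_{j+1}$, and from $C_m$ to a terminal vertex. Replace the first $T$ and last $T$ arcs of the walk for each piece, using these paths and walks of at least $K$ arcs inside the components. This gives one walk of $|w|$ arcs from $I$ to a terminal vertex, again at bounded extra cost.
\end{proof}

For nonempty $w$, the \emph{rate} $\rho_C(w)=\lim_k g_C(w^k)/k$ exists by Fekete's lemma. The definition and Lemma~\ref{lem:glue} give
\begin{gather}
g_C(w)\le\rho_C(w)\le g_C(w)+c,\qquad |\rho_C(uv)-\rho_C(u)-\rho_C(v)|\le2c,\label{eq:rate}\\
\rho_C(w^k)=k\rho_C(w),\qquad\rho_C(uv)=\rho_C(vu),\qquad\rho_C(w)\le\Omega|w|.\label{eq:hom}
\end{gather}
The rate is the minimum mean cost of a circuit in the graph whose arcs are the walks of length $|w|$ in $C$, priced on $w$. It is therefore rational and computable. Moreover, for some $k\ge1$ a closed walk in $C$ has cost $k\rho_C(w)$ on $w^k$.

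\begin{definition}[Profile, run]
A \emph{profile} $S$ is a nonempty sequence of \emph{items} $(v_1,t_1),\dots,(v_k,t_k)$, with $v_i\in\Lambda^+$ and positive rational \emph{multiplicities} $t_i$. A \emph{run} on $S$ is a sequence $(C_1,\dots,C_k)$ of components that becomes a route when equal neighbours are merged. This route is its \emph{trace}. The cost of the run is $\sum_it_i\rho_{C_i}(v_i)$, and $\Phi(S)$ is the least cost of a run.
\end{definition}

\begin{lemma}\label{lem:profile}
There is a constant $c_1$ with the following property. If $S$ has integer multiplicities and $w=v_1^{t_1}\cdots v_k^{t_k}$ satisfies $|w|\ge c$, then
\[|f(w)-\Phi(S)|\le c_1\bigl(k+\max_i|v_i|\bigr).\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:glue} we may replace $f$ by $g$. A run gives a factorization of $w$, so $g(w)\le\Phi(S)+ck$.

Conversely, take an optimal factorization along a route $(C_1,\dots,C_m)$. Let $t_{ij}$ count the whole copies of $v_i$ from item $i$ in piece $j$. At most $k+|Q|$ of these numbers are positive, so (\ref{eq:rate}) and (\ref{eq:hom}) give
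\[g(w)\ge\sum_{i,j}t_{ij}\rho_{C_j}(v_i)-c(k+|Q|).\]
Fewer than $|Q|$ copies are divided by a cut. Count each of them in a piece that it meets. This adds at most $|Q|\Omega\max_i|v_i|$ to the sum, and now $\sum_jt_{ij}=t_i$. For each $i$, choose among the $j$ with $t_{ij}>0$ one that minimizes $\rho_{C_j}(v_i)$. The chosen indices are nondecreasing, so they define a run. Its cost is at most the sum.
\end{proof}

\subsection{Linear Components}

\begin{definition}[Linear component]
A component $C$ is \emph{linear} if there are functions $\ell_{C,s}:\Sigma\to\rats$, indexed by $s$ modulo $p$, such that
\[\rho_C(a_1\cdots a_{pk})=\sum_{i=1}^{pk}\ell_{C,i}(a_i)\]
for all $k\ge1$ and all letters $a_i$. A route or run is linear if all its components are. We write $\Phi_{\lin}(S)$ for the least cost of a linear run, or $\infty$ if there is none.
\end{definition}

Since $\rho_C\ge0$, the minima of the $p$ functions have a nonnegative sum. After shifting constants between them, we may assume that all $\ell_{C,s}$ are nonnegative.

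\begin{lemma}\label{lem:tame}
If $\Phi=\Phi_{\lin}$ for every residue, then $M$ is tame.
\end{lemma}
\begin{proof}
Define $h(w)$ like $g(w)$, using only linear routes and replacing $g_C$ by $\rho_C$; empty pieces cost $0$. Then $g\le h$ by (\ref{eq:rate}).

For the converse, take an optimal factorization for $g(w)$. Let $S$ consist of its nonempty pieces, each with multiplicity $1$. A linear run on $S$ is one of the choices in the definition of $h(w)$. Thus
\[h(w)\le\Phi_{\lin}(S)=\Phi(S)\le g(w)+c|Q|,\]
and $h$ is within a constant of $f$ on long strings.

For each residue $r$ and each of its linear routes $(C_1,\dots,C_m)$, take new vertices $(j,s)$ with $1\le j\le m$ and $0\le s<p$. Add arcs from $(j,s)$ to $(j,s+1)$ for $s<p-1$, and from $(j,p-1)$ to $(j',0)$ for all $j'\ge j$. Arcs leaving $(j,s)$ have penalties $\ell_{C_j,s+1}$. The vertices $(j,0)$ are initial and the vertices $(j,r)$ are final. The union of these automata is flat. It computes $h$ up to the bounded cost of the last $r$ letters.
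\end{proof}

A \emph{square} consists of four strings $w_{00},w_{01},w_{10},w_{11}\in\Lambda^k$ that agree outside two distinct letter positions. In the first position the letter of $w_{\xi\zeta}$ depends only on $\xi$, and in the second it depends only on $\zeta$.

\begin{lemma}\label{lem:square}
If $C$ is not linear, there is a square with
\[\rho_C(w_{00})+\rho_C(w_{11})<\rho_C(w_{01})+\rho_C(w_{10}).\]
\end{lemma}
\begin{proof}
Exchanging the two letters in the second position exchanges the two sides. So if there is no such square, all squares give equality. The effect of changing one letter then does not depend on the other letters. For each $k$ we obtain
\[\rho_C(a_1\cdots a_{pk})=k\rho_C(o^p)+\sum_i\delta_{k,i}(a_i),\qquad\delta_{k,i}(o)=0.\]
Since $\rho_C(uv)=\rho_C(vu)$, the function $\delta_{k,i}$ depends only on $k$ and on $i$ modulo $p$. Let the block $v$ have $a$ in position $s$ and $o$ elsewhere. From $\rho_C(v^k)=k\rho_C(v)$ we get $\delta_{k,s}(a)=\delta_{1,s}(a)$. Hence $C$ is linear.
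\end{proof}

\subsection{Nonlinear Components}

A square alone does not give hardness, because the automaton may read it in another component. The next lemma excludes this. For a profile $S$, write $NS$ for $S$ with all multiplicities multiplied by $N$. Put $\|S\|=\sum_it_i|v_i|$ and $\rho_C(S)=\sum_it_i\rho_C(v_i)$. Commas denote concatenation of profiles.

\begin{lemma}\label{lem:lock}
If $\Phi\ne\Phi_{\lin}$, there are a nonlinear component $C$, profiles $U,V$ with integer multiplicities, and rationals $\theta$ and $\eta>0$ such that
\[\Phi(NU,G,NV)=N\theta+\rho_C(G)\]
for every integer $N\ge1$ and every profile $G$ with $\|G\|\le\eta N$.
\end{lemma}
\begin{proof}
We first isolate a route. Consider families $\mathcal R$ of routes that are closed under nonempty subsequences. An \emph{$\mathcal R$-run} is a run whose trace lies in $\mathcal R$, and $\Phi_{\mathcal R}$ is the least cost of such a run. Choose an inclusion-minimal family with $\Phi_{\mathcal R}=\Phi$ on all profiles.

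As $\Phi\neq\Phi_{\lin}$, the family contains a nonlinear route. Let $\kappa$ be a longest one. Then $\mathcal R\setminus\{\kappa\}$ is still closed under subsequences. By minimality, some profile $S$ satisfies
\begin{equation}\label{eq:strict}
\Phi_{\mathcal R}(S)<\Phi_{\mathcal R\setminus\{\kappa\}}(S).
\end{equation}
This inequality survives small changes of the finitely many numbers $t_i\rho_{C'}(v_i)$, where $C'$ ranges over all components.

We next make the optimal $\mathcal R$-run unique. Call two components \emph{equivalent} if their rates agree on all strings. Choose $u_1,\dots,u_s$ so that any two inequivalent components differ on one of them. For a large integer $b$, replace each item $(v,t)$ by $(v',t/b^{s+1})$, where
\[v'=v^{b^{s+1}}u_1^{b^s}\cdots u_s^{b}.\]
By (\ref{eq:rate}) and (\ref{eq:hom}),
\[\rho_{C'}(v')=b^{s+1}\rho_{C'}(v)+b^s\rho_{C'}(u_1)+\dots+b\rho_{C'}(u_s)+O(1).\]
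So for large $b$, inequality (\ref{eq:strict}) persists, and inequivalent components have different rates on every item. If two runs use inequivalent components at some item, the difference of their costs is now a nonzero linear form in the multiplicities. Perturb the multiplicities so that none of these forms vanishes and (\ref{eq:strict}) still holds.

All optimal $\mathcal R$-runs now have trace $\kappa$ and are equivalent item by item. Consecutive members of $\kappa$ are inequivalent, since otherwise replacing one by the other would give an optimal run with a shorter trace. Hence all optimal $\mathcal R$-runs advance along $\kappa$ at the same items, and they coincide.

Scale $S$ so that its multiplicities are even integers. Let $\theta=\Phi(S)$, and choose a rational $\Delta>0$ such that every other $\mathcal R$-run costs at least $\theta+\Delta$. Take an item to which the optimal run assigns a nonlinear component $C$, and split it into two items of half the multiplicity. Cut $S$ between these halves to obtain $U$ and $V$.

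Consider an $\mathcal R$-run on $(NU,G,NV)$. If it assigns $C$ to both halves, it assigns $C$ to all of $G$. It then costs at least $N\theta+\rho_C(G)$, and the extension of the optimal run attains this value.

Otherwise, form two $\mathcal R$-runs on $S$ by deleting $G$ and keeping the component of one half or of the other. At least one of them is not optimal. The cost of our run outside $G$ is $N$ times their average cost, hence at least $N(\theta+\Delta/2)$. With $\eta=\Delta/(2\Omega)$ we have $\rho_C(G)\le N\Delta/2$, so this run is no better. As $\Phi=\Phi_{\mathcal R}$, the lemma follows.
\end{proof}

The \alldiff\ constraint will serve to copy Boolean values. Suppose that we are given letters $a_0,a_1$ and $2k$ variables, of which $k$ are called positive and $k$ negative. Number them $1,\dots,2k$, giving odd numbers to the positive ones. Introduce new values $d_s$, indexed modulo $2k$, of type $a_0$ for even $s$ and $a_1$ for odd $s$. Give variable $s$ the domain $\{d_{s-1},d_s\}$.

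If variable $s$ takes $d_s$, then \alldiff\ forces variable $s+1$ to take $d_{s+1}$. So there are exactly two solutions, one for each $y\in\{0,1\}$. In solution $y$, positive variables have type $a_y$ and negative variables have type $a_{1-y}$. We call this gadget a \emph{switch}.

\begin{theorem}\label{thm:hard}
If $\Phi\ne\Phi_{\lin}$ for some residue, then the conclusion of Theorem~\ref{thm:main}(b) holds, and $M$ is not tame.
\end{theorem}
\begin{proof}
Take $C,U,V,\theta,\eta$ from Lemma~\ref{lem:lock} and a square for $C$ from Lemma~\ref{lem:square}. Write
\[\rho_C(w_{00})+\rho_C(w_{11})=\mu,\qquad\rho_C(w_{01})+\rho_C(w_{10})=\mu+\delta,\qquad\delta>0.\]
Let $R$ be a constant, to be chosen below.

Given a graph with $m$ edges and no isolated vertex, introduce a Boolean $y_u$ for each vertex and $y_e$ for each edge. For each edge $e=uv$, put into $G$ the four items $(w_{\xi\zeta},R)$ with
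\[(\xi,\zeta)=(y_u,y_e),\quad(\bar y_u,\bar y_e),\quad(\bar y_v,y_e),\quad(y_v,\bar y_e).\]
The first two contribute $R\mu$ to $\rho_C(G)$ if $y_e=y_u$, and $R(\mu+\delta)$ otherwise. The last two contribute $R\mu$ if $y_e\neq y_v$, and $R(\mu+\delta)$ otherwise. With the best $y_e$, the edge contributes $2R\mu$ if $y_u\ne y_v$, and $R(2\mu+\delta)$ if not.

Put $N=\lceil4|w_{00}|/\eta\rceil mR$, so that $\|G\|\le\eta N$. Create one variable for each letter in the string of $(NU,G,NV)$ followed by $o^r$. A letter that does not depend on the Booleans gets a domain with one new value of that type. Every other letter depends on exactly one Boolean. Each Boolean controls only one of the two positions of the square, and does so equally often with each sign. It can therefore be realized by a switch. The solutions of \alldiff\ then correspond to the Boolean assignments.

Let $k^*$ be the size of a maximum cut. The profile has $4m+O(1)$ items, whose strings come from a fixed finite set. For large $m$, Lemmas~\ref{lem:profile} and~\ref{lem:lock} give
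\[\bigl|\opt-N\theta-R\bigl(2\mu m+\delta(m-k^*)\bigr)\bigr|\le c_2m,\]
where $c_2>0$ does not depend on $R$. Fix $R$ with $R\delta\gamma\ge3c_2$. The two cases of Theorem~\ref{thm:pcp}(1) then give ranges for $\opt$ that are at least $c_2m$ apart. Since $n=O(m)$, this proves the hardness claim.

Now let $M'$ be any flat automaton. Choose $R$ anew, as a multiple of all its circuit lengths with $R\delta>4c_1$. In the same context as above, compare the middle parts
\[(w_{00}^Rw_{11}^R)^m\qquad\text{and}\qquad(w_{01}^Rw_{10}^R)^m.\]
Viewing each as $2m$ items, we find that the two values of $f_M$ differ by at least $m(R\delta-4c_1)-O(1)$.

A walk of $M'$ reads all but a bounded number of the $m$ factors inside one circuit each. It reads the two halves of such a factor with the same arcs. In each position, $w_{00}$ and $w_{11}$ together have the same letters as $w_{01}$ and $w_{10}$. So the walk pays the same for this factor in both strings. The two values of $f_{M'}$ are therefore both infinite or differ by a bounded amount, and $M'$ does not witness tameness.
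\end{proof}

By Lemma~\ref{lem:tame} and Theorem~\ref{thm:hard}, \emph{$M$ is tame if and only if $\Phi=\Phi_{\lin}$ for every residue}. This also completes the proof of Theorem~\ref{thm:main}(b).

\subsection{Deciding Tameness}

The following lemma gives Theorem~\ref{thm:main}(c).

\begin{lemma}
It is decidable whether a component is linear, and whether $\Phi=\Phi_{\lin}$.
\end{lemma}
\begin{proof}
Compute $\rho_C(a)$ for all blocks $a$, and check that it is a sum of functions of the $p$ letters. It remains to test whether the rate of every string is the sum of the rates of its blocks. Subtract $\rho_C(a)$ from the penalty of every arc of $C$ for the block $a$. We must test whether all rates are now zero.

They are not if some circuit has negative cost on some string. Otherwise, vertex potentials make all penalties nonnegative without changing any rate. All rates are then zero if and only if every string has a walk of cost zero in $C$. This is a universality test for a finite automaton.

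For the second question, let $Z_C$ be the finite set of pairs $\pi$ consisting of a circuit of $C$ and a block string $w_\pi$ of the same length. Let $c_\pi$ be the cost of the circuit on $w_\pi$. Consider the following statement.
\begin{quote}
For every route $(C_1,\dots,C_m)$ and all rationals $\lambda_\pi\ge0$, there is a linear run $(C'_1,\dots,C'_m)$ with
\[\sum_j\sum_{\pi\in Z_{C_j}}\lambda_\pi\,\rho_{C'_j}(w_\pi)\le\sum_j\sum_{\pi\in Z_{C_j}}\lambda_\pi c_\pi .\]
\end{quote}
There are finitely many routes and runs, so this can be decided by linear programming. We show that it is equivalent to $\Phi=\Phi_{\lin}$.

Suppose that it holds, and take an optimal run on a profile, with trace $(C_1,\dots,C_m)$. For an item $(v,t)$ assigned to $C_j$, take a closed walk of cost $k\rho_{C_j}(v)$ on $v^k$. Split it into circuits, each keeping its blocks, and add $t/k$ to the coefficient of each. The right-hand side becomes the cost of the run. The rate of a linear component depends only on the multiset of blocks. So the left-hand side is the cost of the linear run that uses $C'_j$ in place of $C_j$.

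Conversely, suppose that $\Phi=\Phi_{\lin}$, and scale the $\lambda_\pi$ to integers. Let $v_j$ be the concatenation of $o^p$ and the strings $w_\pi^{b\lambda_\pi}$ for $\pi\in Z_{C_j}$. By (\ref{eq:rate}), $\rho_{C_j}(v_j)\le b\sum_{\pi\in Z_{C_j}}\lambda_\pi c_\pi+O(1)$. The profile with items $(v_j,1)$ has an optimal run that is linear, and one such run serves for infinitely many $b$. Dividing by $b$ and taking the limit gives the inequality.
\end{proof}

\section{Hamming and Edit Distance}\label{sec:two}

We now use the automata of Example~\ref{ex:measures}, for a nonempty regular language $L$.

\subsection{Tame Languages}

A \emph{box} is a set of strings of the form $B_1\times\dots\times B_k$, with nonempty $B_i\subseteq\Sigma$. Two languages are \emph{close} if all sufficiently long strings of each are within a bounded distance of the other.

\begin{theorem}\label{thm:shape}
\begin{enumerate}
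\item The Hamming distance to $L$ is tame if and only if $L$ is close, in that distance, to a finite union of languages $Y_1^*\cdots Y_m^*\Sigma^r$, where the $Y_j$ are boxes of a common length.
\item The edit distance to $L$ is tame if and only if $L$ is close, in that distance, to a nonempty finite union of languages $B_1^*\cdots B_m^*$ with $B_j\subseteq\Sigma$.
\end{enumerate}
\end{theorem}
\begin{proof}
On long strings, the distances to two close languages differ by a bounded amount. The distance to one of the displayed languages is found by choosing a factorization, aligned with the boxes, and counting the letters that do not fit. For the edit distance this holds because $B_1^*\cdots B_m^*$ is closed under deleting letters. The construction in Lemma~\ref{lem:tame} gives a flat automaton for this count, up to a constant.

Conversely, if the distance is tame, it is within a constant of the function $h$ of Lemma~\ref{lem:tame}. For a linear component $C$, let $Y_C$ be the set of blocks of rate $0$. For the Hamming distance, the label of a circuit has rate $0$, so $Y_C$ is nonempty. It is a box since all $\ell_{C,s}\ge0$. For the edit distance every vertex has a loop, so we take $p=1$, and $Y_C\subseteq\Sigma$.

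Let $L'$ be the union of the languages $Y_{C_1}^*\cdots Y_{C_m}^*\Sigma^r$ over all residues $r$ and their linear routes. Long strings of $L'$ have $h=0$, so they are near $L$. Long strings of $L$ have bounded $h$, so an optimal factorization has boundedly many blocks of positive rate. Replacing these blocks, or deleting them in the edit case, gives a string of $L'$.
\end{proof}

Rules on stretches and forbidden patterns often describe the labels of all walks in a strongly connected automaton. For such rules the classification is exact.

\begin{corollary}\label{cor:exact}
Let $L$ consist of the labels of all walks in a fixed strongly connected automaton with at least one transition. The Hamming distance to $L$ is tame exactly when $L$ is the set of substrings of $Y^*$ for a box $Y$. The edit distance is tame exactly when $L=B^*$ for some $B\subseteq\Sigma$. In these cases \comb\ can be made domain consistent in polynomial time. In all others, checking its consistency is NP-hard.
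\end{corollary}
\begin{proof}
If the distance is tame, some component $C$ is linear. Strings of $Y_C^*$ have $g_C=0$, so they and their substrings lie in $L$. Conversely, every string of $L$ is a substring of the label of a closed walk of the automaton that starts in $C$ and has length divisible by $p$. That label has rate $0$, so it lies in $Y_C^*$. Hence $L$ has the stated form.

In the stated cases, the distance is computed exactly by one circuit whose vertices are all initial and final, and Theorem~\ref{thm:flat} applies. Otherwise Theorem~\ref{thm:main}(b) applies.
\end{proof}

\begin{example}
Consider the rule of \cite{hpr} that all stretches of $a$ and of $b$ have length two. Its automaton is an initial vertex attached to a circuit of length four, so its Hamming automaton is flat. In edit distance, its language is close to the set of substrings of $(aabb)^*$. This set is not of the form $B^*$, so the edit distance is not tame.
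\end{example}

\subsection{Satisfiable Instances}

For the Hamming distance, the gap can be placed at zero. It then also covers the two hard constraints, and it persists when both are softened.

\begin{theorem}\label{thm:zero}
Suppose that the Hamming distance to $L$ is not tame. For some $\varepsilon>0$ it is NP-hard, with domains of size at most three, to distinguish the following cases:
\begin{enumerate}
\item some assignment satisfies \alldiff\ and has its string of types in $L$;
\item for every assignment, the overflow and the distance to $L$ sum to at least $\varepsilon n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $L_C\subseteq\Lambda^*$ be the set of labels of walks in $C$, so that $g_C$ is the Hamming distance to $L_C$.

\emph{The route.} Say that a route $(C_j)$ \emph{embeds} in a route $(C'_j)$ if $L_{C_j}\subseteq L_{C'_{\phi(j)}}$ for all $j$ and some nondecreasing $\phi$. A larger language has smaller rates. So if every route embedded in a linear one, we would have $\Phi=\Phi_{\lin}$. Hence, for some residue, some route embeds in no linear route.

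Embed this route in one that is maximal for the embedding preorder, and choose a shortest such route $\kappa=(C_1,\dots,C_k)$. It has a nonlinear member $C=C_t$. No $L_{C_j}$ is contained in the language of a neighbour, since $C_j$ could then be dropped.

The only embedding $\phi$ of $\kappa$ in itself is the identity. Indeed, the largest $j$ with $\phi(j)>j$ would satisfy $j+1\le\phi(j)\le\phi(j+1)\le j+1$, giving $L_{C_j}\subseteq L_{C_{j+1}}$. The case $\phi(j)<j$ is symmetric.

For each $j$ choose a vertex $q_j\in C_j$ and the label $u_j$ of a nonempty closed walk at $q_j$ such that, for every component $C'$,
\begin{equation}\label{eq:univ}
u_j\in L_{C'}\quad\Longrightarrow\quad L_{C_j}\subseteq L_{C'}.
\end{equation}
To obtain $u_j$, join by walks in $C_j$ one string from each nonempty set $L_{C_j}\setminus L_{C'}$.

\emph{The implication.} Some set $L_C\cap\Lambda^s$, $s\ge1$, is not a box. Otherwise, since walks in $C$ extend in both directions, we would have $L_C=Y^*$ for the box $Y=L_C\cap\Lambda$, and $C$ would be linear. So there are $v_0,v_1\in L_C\cap\Lambda^s$ and a letter position $i$ such that copying letter $i$ of $v_1$ into $v_0$ gives a string outside $L_C$. Choose them with $v_0,v_1$ at minimum distance. They differ at $i$ and at some other position $i'$. Let $v_y$ have the letter $a_y$ at $i$ and $b_y$ at $i'$.

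Suppose that a string of $L_C\cap\Lambda^s$ agrees in each position with $v_0$ or $v_1$, and has $a_1$ at $i$. By minimality it equals $v_1$. In particular, \emph{$a_1$ at $i$ implies $b_1$ at $i'$}. Add $K$ blocks at both ends of $v_0$ and $v_1$ to obtain labels $\hat v_0,\hat v_1$ of closed walks at $q_t$. We keep the names $i,i'$ for the two positions.

\emph{The instance.} Take a formula with $m$ clauses as in Theorem~\ref{thm:pcp}(2). A \emph{slot} is a sequence of variables, one for each letter of $\hat v_0$. A \emph{copy} of the formula is the fixed string $u_t^m$ followed by two slots for each occurrence of a literal: a main slot for the literal and a spare slot for its negation. The domains are as follows.
\begin{itemize}
\item The positions $i'$ belong to switches, one for each Boolean variable, and have type $b_1$ exactly when the literal of their slot is true. The spare slots balance the signs.
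\item The positions $i$ of the three main slots of a clause share two values of type $a_0$. Each also has a private value of type $a_1$. Under \alldiff, the set of those with type $a_1$ can be any nonempty set, and cannot be empty.
\item Every other position of a slot has two private values, whose types are the letters of $\hat v_0$ and $\hat v_1$ there.
\end{itemize}
Fix a walk of the block graph from $I$ through $q_1,\dots,q_k$ to a terminal vertex, and complete its label by $r$ letters to a string of $L$. Insert $u_j^m$ at $q_j$ for $j\ne t$. At $q_t$ insert $|Q|$ copies of the formula, with disjoint sets of values. Each fixed letter has one private value. Then $n=O(m)$.

If the formula is satisfiable, fill each slot with $\hat v_1$ or $\hat v_0$ according to whether its literal is true or false. This satisfies both constraints.

Conversely, let $m$ be large, and suppose that an assignment has overflow plus distance less than $\gamma m/5$. Take a nearest string of $L$ and an accepting walk for it. Fewer than $|Q|$ of its block arcs lie outside components. So some copy of the formula is read inside one component $C'$. Likewise, for each $j$, some unchanged occurrence of $u_j$ in $u_j^m$ is read inside one component. For $j=t$ we take it from the chosen copy. By (\ref{eq:univ}), $\kappa$ embeds in the route of the walk, with $C$ mapped to $C'$. By maximality that route embeds in $\kappa$. The composition is the identity, so $L_{C'}=L_C$.

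In the chosen copy, discard a clause if one of its main slots has a changed letter, or if one of its shared values or switches has overflow. Each changed letter or unit of overflow discards at most five clauses, so fewer than $\gamma m$ are discarded. The switches without overflow define truth values. Each remaining clause has a main slot with $a_1$ at $i$, whose string lies in $L_C$. That slot has $b_1$ at $i'$, so its literal is true. Thus some assignment falsifies fewer than $\gamma m$ clauses.
\end{proof}

\begin{example}\label{ex:const}
The constant in Theorem~\ref{thm:main}(a) cannot always be zero, unless $\mathrm P=\mathrm{NP}$. Let $L_0$ be the strings over $\{a,b\}$ without $aa$. Its two-state automaton has a single component, with $p=1$. The component is not linear, since $\rho(ab)=0<\rho(a)$. So Theorem~\ref{thm:zero} applies to $L_0$. Now let $\Sigma=\{a,b,e\}$ and $L=L_0\cup\Sigma^*e\Sigma^*$. Both distances to $L$ are at most $1$, hence tame. Yet deciding whether $\opt=0$ is NP-hard, already on instances without values of type $e$.
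\end{example}

\section{Conclusion}\label{sec:end}

We have classified the fixed automata with finite penalties according to how well they can be filtered together with a soft \gcc. Unless $\mathrm P=\mathrm{NP}$, the best additive error attainable in polynomial time is either bounded or linear in the number of variables. Flows attain the bounded error, and the boundary is decidable. For the Hamming and edit distances we have described the tame languages explicitly.

We have not classified exact filtering for all tame automata. By Example~\ref{ex:const}, it is NP-hard for some of them. We also leave open automata with infinite penalties, where a bounded change of a string need not have a bounded cost.

\end{document}
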